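\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tbar}{\overline{\mathcal{T}}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Perm}{Perm}
\DeclareMathOperator{\Hess}{Hess}

\numberwithin{equation}{section}
\newtheorem{The}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}

\title{From the permutation polytope to symmetric spaces:\\
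nearest points that do not depend on the cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearest point of a permutation polytope is the same for all symmetric convex costs. This explains why the weak transport cost on the line is additive in the cost function. For an arbitrary compact orthogonal group, we determine all compact convex sets whose nearest points are the same for all invariant convex costs, or equivalently, whose Hopf-Lax formula is additive in the cost. A single such set with nonempty interior forces the identity component of the group to have the orbits of the isotropy representation of a symmetric space. For an irreducible symmetric space of rank at least two, the only such sets are the translates of convex hulls of orbits. In particular, we find all compact convex sets of complex matrices that admit best approximations in all unitarily invariant norms at once.
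\end{abstract}
key words: Weak transport costs; Hopf-Lax formula; Majorization; Polar representations; Generalized permutohedra

\section{Introduction}

\subsection{Weak transport cost and the permutation polytope}

In all that follows, $V$ is a finite dimensional Euclidean space with norm $\|\cdot\|$, and compact convex sets are nonempty. For such a set $K\subset V$, we write $p_K$ for the Euclidean projection onto $K$, and
\[
h_K(w)=\max_{z\in K}\la w,z\ra,\qquad F_K(w)=\{z\in K:\la w,z\ra=h_K(w)\}
\]
for its support function and its face in the direction $w$.

The weak transport cost of Gozlan, Roberto, Samson and Tetali \cite{GRST}, between two probability measures on $\RR^d$, is
\[
\tbar_\vartheta(\nu|\mu)=\inf \mathbb{E}\,\vartheta\big(\|X-\mathbb{E}(Y|X)\|\big).
\]
Here $X$ has law $\mu$, $Y$ has law $\nu$, and $\vartheta:\RR^+\to\RR^+$ is convex with $\vartheta(0)=0$. When $d=1$, one coupling is optimal for all $\vartheta$, and consequently
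\begin{equation}\label{addline}
\tbar_{\alpha+\beta}(\nu|\mu)=\tbar_\alpha(\nu|\mu)+\tbar_\beta(\nu|\mu).
\end{equation}
This was proved in \cite{GRSST}; see \cite{ACJ,BBP} for later descriptions of the optimizer. Shu \cite{Shu} derived \eqref{addline} from an additive splitting of the Hopf-Lax formula, and drew attention to the resulting link between the Hamilton-Jacobi equation and the permutation polytope.

The polytope appears when $\mu$ and $\nu$ are the empirical measures of $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$. Let $\Perm(y)$ be the convex hull of the rearrangements of $y$. Birkhoff's theorem and Jensen's inequality give
\begin{equation}\label{discrete}
\tbar_\vartheta(\nu|\mu)=\frac1N\min_{z\in\Perm(y)}\sum_{i=1}^N\vartheta(\|x_i-z_i\|).
\end{equation}
So for $d=1$, formula \eqref{addline} says that the nearest point of $\Perm(y)$ is common to a whole family of costs, all invariant under signed permutations.

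This suggests the following setting. Let $G$ be a compact subgroup of $O(V)$. A \emph{cost} is a $G$-invariant convex function $\theta:V\to\RR$. For a compact convex set $K$, put
\[
Q^\theta_K(x)=\min_{z\in K}\theta(x-z).
\]
This is the Hopf-Lax formula at time $1$ for the equation $\partial_tv+\theta^*(\nabla v)=0$, with initial datum $0$ on $K$ and $+\infty$ elsewhere.

\begin{Def}
The set $K$ is \emph{universal} for $G$ if $Q_K^\theta(x)=\theta(x-p_K(x))$ for every cost $\theta$ and every $x\in V$.
\end{Def}

By lemma \ref{criterion}, this is equivalent to the superposition rule $Q_K^{\alpha+\beta}=Q_K^\alpha+Q_K^\beta$. Points are universal for every group, and every compact convex set is universal for $O(V)$.

\subsection{Presentation of the results}

We would like to know what is special about the permutation polytope:
\begin{itemize}
\item Which groups have universal sets other than points?
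\item For a given group, what are all the universal sets?
\end{itemize}

For permutations and signed permutations the answer is known. Least majorized elements were found in flow polytopes by Veinott \cite{Veinott}, and in polymatroids and their generalizations by Fujishige \cite{Fuji} and Tamir \cite{Tamir}. Converse statements are due to Kruglyak and Setterqvist \cite{KS} and to Schoot Uiterkamp \cite{SU}: the universal sets are the polytopes with edge directions $e_i-e_j$ in the first case, and $e_i$, $e_i\pm e_j$ in the second. Vu \cite{Vu} showed that a sum of segments is universal for the group generated by the reflections along these segments. For groups of positive dimension, invariant optimization problems are often reduced to a finite group by Kostant's convexity theorem, see Lewis \cite{Lewis}. This produces examples, but we know of no earlier converse.

We answer both questions for every compact group. Section 2 contains the first order conditions used throughout.

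Section 3 treats \emph{polar} groups, those for which some subspace $\fa$ meets all orbits orthogonally. Finite groups are polar, and so is the unitary group acting on Hermitian matrices. Theorem \ref{thmpolar} states that the universal sets are exactly the Minkowski sums
\[
a+K_1+\dots+K_m+G_0P.
\]
Here $a$ is a point, and the $K_i$ are arbitrary compact convex sets in the factors of rank one. In the last summand, the identity component $G_0$ rotates a polytope $P\subset\fa$ whose edges are orthogonal to mirrors of a reflection group. That these sets are universal follows from the known arguments just recalled. The new part is the converse. No symmetry is assumed of $K$, yet outside the factors of rank one it must be $G_0$-invariant up to a translation.

In section 4 we show that there is no other source of examples (theorem \ref{thmgeneral}). Every universal set lies, after a translation, in an invariant subspace on which the action is polar, and it belongs to the list above. For a connected irreducible group this leaves three possibilities (corollary \ref{tricho}): the universal sets are all compact convex sets, or the translates of convex hulls of orbits, or only the points.

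Section 5 gives applications to matrix approximation and to weak transport.

\section{Hopf-Lax formula for a convex set}

\subsection{A first order criterion}

\begin{Lem}\label{criterion}
For a compact convex set $K$, the following conditions are equivalent.
\begin{enumerate}
\item[(i)] $K$ is universal.
\item[(ii)] $Q_K^{\alpha+\beta}=Q_K^\alpha+Q_K^\beta$ for all costs $\alpha,\beta$.
\item[(iii)] $F_K(w)\subset F_K(\nabla\theta(w))$ for all differentiable costs $\theta$ and all $w\in V$.
\end{enumerate}
\end{Lem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), a minimizer for $\alpha+\beta$ is a minimizer for both $\alpha$ and $\beta$. The choice $\beta=\|\cdot\|^2$ gives (i).

If $\theta$ is differentiable, a point $z\in K$ minimizes $\theta(x-\cdot)$ over $K$ if and only if $z\in F_K(\nabla\theta(x-z))$. In particular $z=p_K(z+w)$ if and only if $z\in F_K(w)$. Hence (iii) is condition (i) restricted to differentiable costs. Convolution with radial mollifiers shows that every cost is a locally uniform limit of smooth costs, so (iii) and (i) are equivalent.
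\end{proof}

\begin{Lem}\label{stability}
Translates, nonnegative multiples, Minkowski sums and Hausdorff limits of universal sets are universal. Let $H\subset O(V)$ be a compact group that maps each $G$-orbit to itself, and let $\rho$ be a probability measure on $H$. If $K$ is universal, so is the set $K_\rho$ with support function $\int_H h_{gK}\,d\rho(g)$.
\end{Lem}

\begin{proof}
For translates, multiples and sums, use (iii) and $F_{K+L}(w)=F_K(w)+F_L(w)$. For limits, use (ii). Costs are $H$-invariant, so each $gK$ is universal, and $K_\rho$ is a limit of finite Minkowski combinations of these sets.
\end{proof}

\subsection{Faces in a regular direction}

Let $G_0$ be the identity component of $G$, $\fg$ its Lie algebra, and $G_x$ the stabilizer of $x$. The normal space to the orbit of $x$ is $N_x=(\fg x)^\perp$. Elements of $\fg$ are skew-symmetric, so
\[
x\in N_x,\qquad y\in N_x\Longleftrightarrow x\in N_y.
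\]
If $z$ maximizes $\la x,\cdot\ra$ on $G_0z$, then $z\in N_x$. In particular $N_x$ meets every $G_0$-orbit.

A point $w$ is \emph{regular} if $G_w$ fixes $N_w$ pointwise. We use the principal orbit theorem and the slice theorem \cite{Bredon} in the following form. The regular points form an invariant dense open set, and their orbits have maximal dimension. If $w$ is regular and $B$ is a small open ball around $w$ in $N_w$, then $(gG_w,u)\mapsto gu$ is a diffeomorphism from $G/G_w\times B$ onto an open subset of $V$.

\begin{Lem}\label{local}
Let $K$ be universal and $w$ regular. Then $F_K(w)\subset F_K(u)$ for all $u\in N_w$ close to $w$.
\end{Lem}

\begin{proof}
Let $e\in N_w$. Take a smooth function with compact support in $B$ and gradient $e$ at $w$. By the slice theorem it extends to a smooth invariant function $\varphi$ on $V$ with compact support, and $\nabla\varphi(w)=e$. For small $t>0$, the functions $\frac12\|\cdot\|^2\pm t\varphi$ are convex, hence are costs. Lemma \ref{criterion} gives $F_K(w)\subset F_K(w\pm te)$. Now let $e$ run over a basis of $N_w$, and note that $\{u:F_K(w)\subset F_K(u)\}$ is convex.
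\end{proof}

\section{Universal sets of a polar group}

\begin{Def}
The group $G$ is \emph{polar} if there is a subspace $\fa\subset V$, called a \emph{section}, that meets every $G_0$-orbit and satisfies $\fg u\perp\fa$ for all $u\in\fa$. The dimension of $\fa$ is the \emph{rank}.
\end{Def}

In this section $G$ is polar, $\fa$ is a section and $\pi$ is the orthogonal projection onto $\fa$. The elements of $G$ that preserve $\fa$ induce on it a finite group $\Gamma$, and $Gu\cap\fa=\Gamma u$ for $u\in\fa$ \cite{PT}. We denote by $W$ the subgroup generated by the reflections in $\Gamma$.

By Dadok's theorem \cite{Dadok}, $G_0$ has the same orbits as a connected compact group $H\subset O(V)$ which is the connected isotropy group of a Riemannian symmetric space, possibly with a flat factor. We need three classical properties of such a group. See \cite{Helgason} for (P1) and (P3), and \cite{Kostant} for (P2).

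\begin{itemize}
\item[(P1)] The elements of $H$ that preserve $\fa$ induce on it a reflection group $W_0\subset W$, and $Hu\cap\fa=W_0u$ for $u\in\fa$.
\item[(P2)] $\pi(Hu)=\conv(W_0u)$ for $u\in\fa$.
\end{itemize}

Fix an open chamber $C_0$ of $W_0$. Let $\Delta$ be the set of unit normals to the mirrors of $W_0$ that are positive on $C_0$. We call them \emph{roots}; the normals to the walls of $C_0$ are the \emph{simple} roots. Let $H_r=H_{-r}$ be the identity component of the subgroup of $H$ that fixes the mirror $\fa\cap r^\perp$ pointwise, and let $\fh_r\subset\fh$ be its Lie algebra.

\begin{itemize}
\item[(P3)] For $r\in\Delta$, the space $E_r=\fh_rr$ is nonzero, and $H_rr$ is the unit sphere of $U_r=\RR r\oplus E_r$. Moreover $\fh=\sum_{r\in\Delta}\fh_r$, and $V=\fa\oplus\bigoplus_{r\in\Delta}E_r$ is an orthogonal decomposition.
\end{itemize}

This is the restricted root decomposition, with proportional roots grouped together. Note that
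\begin{equation}\label{Xu}
Xu=\la r,u\ra Xr\qquad (X\in\fh_r,\ u\in\fa).
\end{equation}
Hence $N_u=\fa$ whenever $u\in\fa$ lies on no mirror of $W_0$.

We say that a root is \emph{isolated} if it is orthogonal to all other roots. Let $r_1,\dots,r_m$ be the isolated roots. The mutually orthogonal spaces $U_i=U_{r_i}$ are the factors of rank one of the symmetric space.

A \emph{$W$-polytope} is a polytope in $\fa$ each of whose edges is orthogonal to a mirror of $W$. Equivalently, it is a compact convex subset of $\fa$ whose support function is linear on each chamber of $W$. These are the generalized Coxeter permutahedra of \cite{ACEP}; the sets $\conv(Wy)$ are examples.

\begin{The}\label{thmpolar}
Let $G$ be polar. A compact convex set $K\subset V$ is universal if and only if
\begin{equation}\label{form}
K=a+K_1+\dots+K_m+G_0P,
\end{equation}
where $a\in V$, each $K_i$ is a compact convex subset of $U_i$, and $P$ is a $W_0$-invariant $W$-polytope.
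\end{The}

\begin{Rem}
For a finite group, $\fa=V$ and $\Delta=\emptyset$. The universal sets are then the polytopes whose edges are orthogonal to mirrors of reflections in $G$.
\end{Rem}

\begin{Cor}\label{rigid}
If $G$ is connected and polar and has no isolated root, the universal sets are exactly the sets $a+\conv(Gy)$ with $a,y\in V$.
\end{Cor}

\begin{Rem}
Compactness cannot be dropped. Let $U(n)$, $n\geq3$, act on traceless Hermitian matrices, and let $w$ be the traceless part of a projection of rank one. For a smooth cost and $t\geq0$, the gradient $\nabla\theta(tw)$ is fixed by $G_w$, so it is a multiple of $w$. The multiple is nonnegative because $\theta$ is minimal at $0$. Thus the nearest point of the half-space $\{\la w,\cdot\ra\leq0\}$ does not depend on the cost, although no translate of this half-space is invariant. We do not treat unbounded sets here.
\end{Rem}

\subsection{The sets (\ref{form}) are universal}

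We first record some consequences of (P3).

\begin{Lem}\label{generation}
\begin{enumerate}
\item[(i)] A closed subgroup of $H$ that contains $H_r$ for all simple roots $r$ is equal to $H$.
\item[(ii)] If $r$ is not isolated, a closed subgroup of $H$ that contains $H_q$ for all $q\in\Delta\setminus\{r\}$ is equal to $H$.
\item[(iii)] If $r$ is isolated, then $U_r$ is $H$-invariant, and $O(U_r)$, acting trivially on $U_r^\perp$, maps each $H$-orbit to itself.
\end{enumerate}
\end{Lem}

\begin{proof}
By (P3), there is $n_q\in H_q$ with $n_qq=-q$. It acts on $\fa$ as the reflection $s_q$, so $n_qH_rn_q^{-1}=H_{s_qr}$.

Every root is the image of a simple root under a product of simple reflections. So the subgroup in (i) contains all the groups $H_r$. In (ii), pick a root $q\neq r$ that is not orthogonal to $r$. Then $s_qr\neq\pm r$, and the subgroup contains $n_qH_{s_qr}n_q^{-1}=H_r$. In both cases its Lie algebra is $\fh$, by (P3).

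If $r$ is isolated, it is fixed by $H_q$ for all $q\neq r$, so $\fh r=E_r$. The connected manifold $Hr$ contains the sphere $H_rr$ and has the same dimension, so they coincide. Hence $U_r$ is invariant and $H$ normalizes $O(U_r)$. For $u\in\fa$ we have $O(U_r)u=H_ru$, and so $O(U_r)gu\subset Hu$ for all $g\in H$.
\end{proof}

\begin{Pro}\label{sufficient}
Let $P$ be a $W_0$-invariant $W$-polytope. Then $G_0P$ is convex and $\pi(G_0P)=P$. Every set of the form \eqref{form} is universal.
\end{Pro}

\begin{proof}
By (P2), $\pi(HP)=P$. It follows that $G_0P=HP=\bigcap_{g\in H}g\,\pi^{-1}(P)$, which is convex. By lemma \ref{stability}, it suffices to treat the summands of \eqref{form} separately.

A cost $\theta$ is $O(U_i)$-invariant by lemma \ref{generation}. So, for fixed $x$ and for $z\in U_i$, the value $\theta(x-z)$ is a non-decreasing function of $\|x-z\|$. Thus $K_i$ is universal.

Next we show that $P$ is universal for the group $W$ acting on $\fa$. Let $\theta$ be differentiable, convex and $W$-invariant on $\fa$, and let $e$ be an edge vector of $P$. On each line parallel to $e$, the function $\theta$ is symmetric about the hyperplane $e^\perp$. Hence $\la w,e\ra\leq0$ implies $\la\nabla\theta(w),e\ra\leq0$. A vertex belongs to $F_P(w)$ exactly when $\la w,e\ra\leq0$ for all edges $e$ leaving it. Therefore $F_P(w)\subset F_P(\nabla\theta(w))$, as required by lemma \ref{criterion}.

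Finally let $\theta$ be a cost on $V$, $x\in\fa$ and $z\in HP$. By (P2), $x-\pi z=\pi(x-z)$ lies in the convex hull of $H(x-z)$. Since $\pi z\in P$,
\[
\theta(x-z)\geq\theta(x-\pi z)\geq\theta(x-p_P(x)).
\]
So one point of $HP$ is a minimizer for all costs, including $\|\cdot\|^2$. Any $x\in V$ can be moved into $\fa$ by $H$, so $HP$ is universal.
\end{proof}

\subsection{Functions with constant gradient on the chambers}

The converse starts from the following observation.

\begin{Lem}\label{chambers}
Let $K$ be universal, $C$ an open chamber of $W$, and $g\in H$. Then $h_K$ is linear on $gC$. If $h_K$ is smooth in a neighborhood of $gC$ in $V$, then $\nabla h_K$ is constant on $gC$.
\end{Lem}

\begin{proof}
Replacing $K$ by $g^{-1}K$, we may assume that $g$ is the identity. Let $C'$ be the set of points of $C$ with trivial stabilizer in $\Gamma$. No reflection in $\Gamma$ fixes a point of $C$, so $C'$ is obtained by removing finitely many subspaces of codimension at least two. It is therefore open, dense in $C$ and connected.

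For $u\in C'$, the group $G_u$ preserves $N_u=\fa$, and so acts trivially on it. Thus $u$ is regular. By lemma \ref{local}, $F_K(u)\subset F_K(u')$ for $u'\in\fa$ near $u$. Hence $h_K$ is locally linear on $C'$. In the smooth case $F_K(u)=\{\nabla h_K(u)\}$, and the gradient is locally constant on $C'$. Connectedness and continuity give both claims.
\end{proof}

Write $V=U_1\oplus\dots\oplus U_m\oplus V'$, an orthogonal $H$-invariant decomposition, and let $x_i$ be the component of $x$ in $U_i$. Let $\cS$ be the vector space of functions
\[
x\mapsto\la a,x\ra+\sum_{i=1}^m\sigma_i(x_i),
\]
where $a\in V'$ is orthogonal to the vectors fixed by $H$, and each $\sigma_i$ is continuous, positively homogeneous of degree one, and has mean zero on the unit sphere of $U_i$. Restricting to $V'$ and to the $U_i$, one sees that $\cS$ is closed under locally uniform convergence. We write $\bar h(x)=\int_Hh(gx)\,dg$ for the average of a function $h$ with respect to the Haar probability measure.

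The next proposition is the main step. Its first two computations are forms of the Ricci and Codazzi equations, as used in the theory of isoparametric submanifolds \cite{Terng}.

\begin{Pro}\label{key}
Let $C\subset C_0$ be an open chamber of $W$ and $\Omega=HC$. Let $h$ be smooth and positively homogeneous of degree one on $\Omega$. Assume that $\nabla h$ is constant on $gC$ for every $g\in H$. Then $h-\bar h$ agrees on $\Omega$ with an element of $\cS$.
\end{Pro}

\begin{proof}
Since $N_u=\fa$ for $u\in C$, the map $(g,u)\mapsto gu$ is a submersion from $H\times C$ onto $\Omega$, and $\Omega$ is open. Put
\[
z(g)=\nabla h(gu),\qquad U_r(gu)=gU_r,\qquad A=\Hess h.
\]
By assumption, $z(g)$ does not depend on $u\in C$. The subspace $U_r(x)$ is well defined. Indeed, by (P1) an orbit meets $C$ at most once, and the stabilizer in $H$ of a point of $C$ fixes $\fa$ pointwise, hence preserves $U_r$. It depends smoothly on $x\in\Omega$. The hypotheses also hold for $h\circ g$, so pointwise identities need only be checked at points of $C$.

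For $u\in C$ and $r\in\Delta$, put $u^r=u-\la r,u\ra r$. Let $y\in U_r$ have norm close to $\la r,u\ra$, and choose $g\in H_r$ with $gr=y/\|y\|$. Then $u^r+y=g(u^r+\|y\|r)$ with $u^r+\|y\|r\in C$. On this spherical shell we therefore have
\begin{equation}\label{shell}
u^r+y\in\Omega,\qquad U_r(u^r+y)=U_r,\qquad\nabla h(u^r+y)=z(g).
\end{equation}

\medskip
\noindent{\bf Step 1.} \textit{$A(x)$ preserves each $U_r(x)$.}

Let $u\in C$. Since $\nabla h$ is constant on $C$, the symmetric operator $A(u)$ vanishes on $\fa$. For $X\in\fh_r$, formula \eqref{Xu} gives
\begin{equation}\label{dz}
\frac{d}{ds}\Big|_{s=0}z(ge^{sX})=\la r,u\ra\,A(gu)\,gXr.
\end{equation}
In particular $\la r,u\ra A(u)e$ is independent of $u$ for $e\in E_r$. Take $e'\in E_q$ with $q\neq r$, and put $b(u)=\la A(u)e,e'\ra$. By symmetry of $A$, both $\la r,u\ra b(u)$ and $\la q,u\ra b(u)$ are constant on $C$. Since $r$ and $q$ are linearly independent, $b=0$. Hence $A(u)E_r\subset E_r$, which proves the claim.

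\medskip
\noindent{\bf Step 2.} \textit{If $r$ is not isolated, the trace of $A(gu)$ on $U_r(gu)$ equals $\phi_r/\la r,u\ra$ for a constant $\phi_r$.}

Let $M(x)$ be the orthogonal projection onto $U_r(x)$, and $\tau=\tr(AM)$. By \eqref{dz}, $\tau(gu)=\phi_r(g)/\la r,u\ra$ for a smooth function $\phi_r$ on $H$. Let $v\perp U_r$, and let $(e_j)$ be an orthonormal basis of $U_r$. At $u\in C$, the symmetry of third derivatives gives
\[
\partial_v\tau=\tr(A\,\partial_vM)+\sum_j\partial_{e_j}\la Ae_j,v\ra.
\]
Differentiating $M^2=M$ shows that $\partial_vM$ maps $U_r$ into $U_r^\perp$ and $U_r^\perp$ into $U_r$. Since $A(u)$ preserves both spaces, the first term is zero. By \eqref{shell} and step 1, $\la A(x)e_j,v\ra=0$ for all $x\in u+U_r$ near $u$. So the second term is zero too.

Thus $\nabla\tau(x)\in U_r(x)$ on $\Omega$. For $X\in\fh_q$ with $q\neq r$, the vector $gXu$ lies in $gE_q$, which is orthogonal to $U_r(gu)$. Hence $\phi_r$ is invariant under right multiplication by $H_q$. By lemma \ref{generation}(ii), $\phi_r$ is constant.

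\medskip
\noindent{\bf Step 3.} \textit{If $r$ is not isolated, there is a constant $c_r$ such that}
\begin{equation}\label{scalar}
\frac{d}{ds}\Big|_{s=0}z(ge^{sX})=c_r\,gXr\qquad(g\in H,\ X\in\fh_r).
\end{equation}

Put $c_r=\phi_r/(\dim U_r-1)$. On the shell \eqref{shell}, let $\zeta(y)\in U_r$ be the gradient of $y\mapsto h(u^r+y)-c_r\|y\|$. By step 2, this function is harmonic, so the components of $\zeta$ are harmonic. By \eqref{shell}, they depend only on $y/\|y\|$. They are therefore harmonic functions on a connected sphere, hence constant. Differentiating at $y=\la r,u\ra r$ and using step 1, we get $\la r,u\ra A(u)e=c_re$ for $e\in E_r$. The same holds for $h\circ g$, with the same constant. Now \eqref{dz} gives \eqref{scalar}.

\medskip
\noindent{\bf Step 4.} \textit{Integration.}

Write $z=z_1+\dots+z_m+z'$ with $z_i\in U_i$ and $z'\in V'$. By lemma \ref{generation}(iii), the orbit $Hu$ is the product of a sphere in $U_i$ and a connected submanifold of $U_i^\perp$. By step 1, $A$ preserves $U_i$ and $U_i^\perp$ everywhere on $\Omega$. So the $U_i$-component of $\nabla h$ is constant along the second factor. This means that $z_i(g)=\zeta_i(gr_i)$ for a smooth map $\zeta_i$ on the unit sphere of $U_i$. By \eqref{dz}, we also see that $z'$ is invariant under right multiplication by $H_{r_i}$.

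The simple roots are linearly independent and include the isolated ones. Choose $y\in\fa$ orthogonal to the isolated roots, with $\la r,y\ra=c_r$ for the other simple roots. By \eqref{Xu} and \eqref{scalar}, the map $g\mapsto z'(g)-gy$ is invariant under right multiplication by $H_r$ for every simple root $r$. By lemma \ref{generation}(i), it equals a constant $a\in V'$. For $x=gu$, Euler's identity now yields
\[
h(x)=\la z(g),x\ra=\sum_{i=1}^m\Big\la\zeta_i\Big(\frac{x_i}{\|x_i\|}\Big),x_i\Big\ra+\la a,x\ra+\la y,u\ra.
\]
The last term is $H$-invariant. Subtracting $\bar h$ removes this term, the spherical means of the first $m$ terms, and the $H$-fixed component of $a$. What remains belongs to $\cS$.
\end{proof}

\subsection{Proof of theorem \ref{thmpolar}}

\begin{proof}
By proposition \ref{sufficient}, it remains to show that a universal set $K$ has the form \eqref{form}. Put $h=h_K$.

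\medskip
\noindent{\bf Step 1.} \textit{$h-\bar h\in\cS$.}

Let $\rho$ be a smooth probability density on $H$, and let $h_\rho$ be the support function of the universal set $K_\rho$ of lemma \ref{stability}. Its average over $H$ is $\bar h$. For a chamber $C\subset C_0$ of $W$, $u\in C$ and $g\in H$,
\[
h_\rho(gu)=\int_Hh(k^{-1}u)\,\rho(gk)\,dk.
\]
By lemma \ref{chambers}, this is linear in $u$, with coefficients smooth in $g$. Hence $h_\rho$ is smooth on $HC$. By lemma \ref{chambers} and proposition \ref{key}, $h_\rho-\bar h$ agrees on $HC$ with some $S_C\in\cS$.

We claim that an element of $\cS$ that vanishes on an orbit $Hu$ with $u\in C_0$ is zero. By lemma \ref{generation}(iii), each $\sigma_i$ is constant on a sphere, hence zero. Then $\la g^{-1}a,\cdot\ra$ vanishes on $Hu$ for every $g\in H$, so $Ha\subset N_u=\fa$. By (P1), the connected set $Ha$ is finite. Thus $a$ is fixed by $H$, and $a=0$.

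Consequently $S_C=S_{C'}$ whenever the closures of $C$ and $C'$ meet inside $C_0$. Since $C_0$ is connected, all the $S_C$ coincide. Since $HC_0$ is dense in $V$, we get $h_\rho-\bar h\in\cS$. Letting $\rho$ concentrate at the identity, we obtain
\begin{equation}\label{decomp}
h(x)=\bar h(x)+\la a,x\ra+\sum_{i=1}^m\sigma_i(x_i).
\end{equation}

\medskip
\noindent{\bf Step 2.} \textit{The terms can be made convex.}

On $\fa$, the function $\bar h$ is convex and $W_0$-invariant. By lemma \ref{chambers}, it equals a linear form $\la y_C,\cdot\ra$ on each chamber $C$ of $W$. By convexity and symmetry, $\la y_C,r_i\ra\geq0$ when $C$ lies on the positive side of $r_i^\perp$. Put
\[
\lambda_i=\min_C|\la y_C,r_i\ra|,\qquad\psi_i(y)=\sigma_i(y)+\lambda_i\|y\|\quad(y\in U_i).
\]
Since $W_0r_i=\{\pm r_i\}$, the minimum is attained at some $C\subset C_0$. For $u$ in this chamber, \eqref{decomp} shows that $h(u^{r_i}+y)-\psi_i(y)$ is constant on the shell of vectors $y\in U_i$ with $\|y\|$ close to $\la r_i,u\ra$. So $\psi_i$ is locally convex on this shell, and by homogeneity on $U_i\setminus\{0\}$. As $\psi_i$ is continuous and $\dim U_i\geq2$, it is convex. It is thus the support function of a compact convex set $K_i\subset U_i$.

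The function
\[
\Phi(u)=\bar h(u)-\sum_{i=1}^m\lambda_i|\la r_i,u\ra|\qquad(u\in\fa)
\]
is $W_0$-invariant and linear on the chambers of $W$. It is convex across every wall that lies in none of the hyperplanes $r_i^\perp$, because $\bar h$ is. Across a wall of $C$ that lies in $r_i^\perp$, its derivative in the direction $r_i$ increases by $2(|\la y_C,r_i\ra|-\lambda_i)\geq0$. Hence $\Phi$ is convex, and is the support function of a $W_0$-invariant $W$-polytope $P$.

By proposition \ref{sufficient}, the support function of $G_0P$ is the $H$-invariant extension of $\Phi$, namely $\bar h(x)-\sum_i\lambda_i\|x_i\|$. So \eqref{decomp} is the identity \eqref{form}, written for support functions.
\end{proof}

\begin{proof}[Proof of corollary \ref{rigid}]
Here $m=0$ and $\Gamma=W=W_0$. Each vertex of a $W$-polytope is the gradient of its support function on some chamber, and $W$ is transitive on the chambers. So the invariant $W$-polytopes are the sets $P=\conv(Wy)$. For such a set, $G_0P$ is convex and lies between $Gy$ and $\conv(Gy)$, hence equals $\conv(Gy)$.
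\end{proof}

\section{Universal sets of a general compact group}

Now $G$ is any compact subgroup of $O(V)$. Given an invariant subspace $E$, we write $x=x'+x''$ with $x'\in E$ and $x''\in E^\perp$, and we define the compact group
\[
R=\{k\in O(E):\ kx'+x''\in Gx\ \text{ for all }x\in V\}.
\]
Universality is invariant under translations, so we may assume that our sets contain the origin.

\begin{The}\label{thmgeneral}
Let $K$ be a compact convex set containing $0$, and let $E$ be the smallest $G$-invariant subspace containing $K$. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $K$ is universal for $G$.
\item[(ii)] The group $R$ is polar on $E$, and $K$ has the form \eqref{form} for this group.
\end{enumerate}
When they hold, $G_0$ and $R_0$ have the same orbits in $E$. In particular, if some universal set has nonempty interior, then $G$ is polar.
\end{The}

The proof rests on a lemma that turns the local information of lemma \ref{local} into an algebraic identity.

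\begin{Lem}\label{algebraic}
Let $L$ be universal and $G$-invariant. Let $u,w$ be regular points with $w\in N_u$, and let $z\in F_L(u)$. Then $\fg z\subset\fg w$.
\end{Lem}

\begin{proof}
Suppose first that $w=u$. For $v\in N_u$ near $u$, lemma \ref{local} gives $z\in F_L(v)$. Since $Gz\subset L$, the point $z$ maximizes $\la v,\cdot\ra$ on its orbit, so $v\in N_z$. Hence $N_u\subset N_z$, that is, $\fg z\subset\fg u$.

In general, put $u_t=u+t(w-u)\in N_u$, and let $\kappa$ be the maximal dimension of an orbit. For small $t$, the point $u_t$ is regular and $z\in F_L(u_t)$. By the first case, the linear map
\[
\fg\times\fg\to V,\qquad(X,Y)\mapsto Xu_t+Yz
\]
then has rank $\kappa$. Its minors of order $\kappa+1$ are polynomials in $t$, so they vanish identically. At $t=1$ we get $\dim(\fg w+\fg z)\leq\kappa=\dim\fg w$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thmgeneral}]
If $\theta$ is a cost and $x''\in E^\perp$, then $\theta(\cdot+x'')$ is convex and $R$-invariant on $E$. So (ii) implies (i), by theorem \ref{thmpolar}.

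Assume (i). Let $L\subset E$ be the set with support function $\int_Gh_{gK}\,dg$. It is invariant, and it is universal by lemma \ref{stability}. The integrand is continuous and nonnegative, so
\begin{equation}\label{spans}
h_L(u)=h_L(-u)=0\quad\Longrightarrow\quad u\in E^\perp.
\end{equation}

\medskip
\noindent{\bf Step 1.} \textit{$G$ is polar on $E$.}

Fix a regular point $w$. The regular points are dense in $N_w$. Indeed, the condition $\fg u+N_w=V$ holds at $u=w$, hence for all $u\in N_w$ outside a proper algebraic subset. At such a point the action map $G\times N_w\to V$ is a submersion, so every neighborhood of $u$ in $N_w$ meets the dense invariant set of regular points.

Let $\fa\subset E$ be the linear span of the faces $F_L(u)$, where $u$ runs over the regular points of $N_w$. Lemma \ref{algebraic} gives
\begin{equation}\label{abelian}
\fg z\subset\fg w\qquad\text{for all }z\in\fa.
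\end{equation}
In particular $w\in N_w\subset N_z$ for $z\in\fa$, so $\fa\subset N_w$.

By construction, $h_L(u)=\max_{z\in L\cap\fa}\la u,z\ra$ for regular $u\in N_w$, and by density for all $u\in N_w$. Thus $h_L$ vanishes on $\fb=N_w\cap\fa^\perp$, and \eqref{spans} gives $\fb\subset E^\perp$. Taking orthogonal complements in $N_w=\fa\oplus\fb$, we find
\[
\fg w=(E\cap\fa^\perp)\oplus(E^\perp\cap\fb^\perp).
\]
Projecting onto $E$ and $E^\perp$ identifies the two summands, so that
\begin{equation}\label{split}
\fg w'=E\cap\fa^\perp,\qquad\fg w=\fg w'\oplus\fg w''.
\end{equation}
Thus $\fa$ is the normal space in $E$ to the orbit of $w'$, and it meets every $G_0$-orbit in $E$. By \eqref{abelian}, $\fg z\perp\fa$ for all $z\in\fa$. So $\fa$ is a section in $E$.

\medskip
\noindent{\bf Step 2.} \textit{$G_0|_E\subset R$.}

By \eqref{split}, the compact manifold $G_0w$ has the same dimension as the connected manifold $G_0w'+G_0w''$ that contains it. So they coincide. Hence $gw'+w''\in Gw$ for all $g\in G_0$ and all regular $w$. By density and compactness this holds for all $w\in V$, which proves the claim.

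The orbits of $R$ are contained in those of $G$. It follows that $R_0$ and $G_0$ have the same orbits in $E$, and that $R$ is polar.

\medskip
\noindent{\bf Step 3.} \textit{$K$ is universal for $R$.}

Let $v\in E^\perp$ be regular for the action of $G$ on $E^\perp$. We first check that $g|_E\in R$ for every $g\in G_v$. Given $x\in V$, write $x''=kn$ with $k\in G_0$ and $n\in N_v\cap E^\perp$. Since $gn=n$, we have $gx''=lx''$ with $l=gkg^{-1}k^{-1}\in G_0$. So $l^{-1}gx'+x''=l^{-1}gx$ belongs to $Gx$. By step 2, so does $gx'+x''$.

Now let $x\in E$ and $z\in K$. The distance to $\conv(G(x-z+v))$ is a cost, and $p_K(x+v)=p_K(x)$. Since $K$ is universal, there is a convex combination with positive weights
\[
x-p_K(x)+v=\sum_jt_j\,g_j(x-z+v),\qquad g_j\in G.
\]
Its component in $E^\perp$ reads $v=\sum_jt_jg_jv$. Strict convexity of the Euclidean ball forces $g_j\in G_v$. The component in $E$ then shows that $x-p_K(x)\in\conv(R(x-z))$. So $K$ is universal for $R$, and theorem \ref{thmpolar} gives (ii).
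\end{proof}

\begin{Cor}\label{tricho}
Let $G$ be connected and irreducible, with $\dim V\geq2$.
\begin{enumerate}
\item[(i)] If $G$ is transitive on the unit sphere, every compact convex set is universal.
\item[(ii)] If $G$ is polar of rank at least two, the universal sets are the sets $a+\conv(Gy)$.
\item[(iii)] In all other cases, only points are universal.
\end{enumerate}
\end{Cor}

\begin{proof}
In case (i) all costs are radial. In case (ii) an isolated root would give a proper invariant subspace $U_r$, so corollary \ref{rigid} applies. If some universal set is not a point, then $E=V$ in theorem \ref{thmgeneral}, and $G$ is polar. A polar group of rank one is transitive on the sphere, so we are in case (i) or (ii).
\end{proof}

\section{Applications}

\subsection{Best approximation of matrices}

Several classical matrix approximation problems have one solution for all unitarily invariant norms \cite{FH,Mirsky}. Among compact convex constraints, we can now list all problems of this kind. Denote by $s_1(X)\geq s_2(X)\geq\cdots$ the singular values of $X$.

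\begin{The}\label{matrices}
Let $k=\min(p,q)\geq2$, and let $K\subset\CC^{p\times q}$ be compact and convex. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] For every matrix, some point of $K$ is nearest to it in all unitarily invariant norms.
\item[(ii)] There are a matrix $A$ and numbers $b_1\geq\dots\geq b_k\geq0$ such that
\[
K=\Big\{X:\ \sum_{i\leq j}s_i(X-A)\leq\sum_{i\leq j}b_i\ \text{ for }j=1,\dots,k\Big\}.
\]
\end{enumerate}
\end{The}

\begin{proof}
The connected group $G=U(p)\times U(q)$ is polar, and the real diagonal matrices form a section. The group $W_0$ consists of the signed permutations of $k$ coordinates, and has no isolated root when $k\geq2$. It is classical \cite{MOA} that $X\in\conv(GB)$ if and only if $\sum_{i\leq j}s_i(X)\leq\sum_{i\leq j}s_i(B)$ for all $j$. These sums are unitarily invariant norms, so (i) is equivalent to universality. Apply corollary \ref{rigid}.
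\end{proof}

\begin{Rem}
Let $U(n)$ act on Hermitian matrices. For $n=2$, theorem \ref{thmpolar} shows that every compact convex set with constant trace is universal. For $n\geq3$, only the translates of convex hulls of unitary orbits are. So the base polytopes of submodular functions have no matrix counterpart for this property, apart from the permutation polytopes themselves. The change at $n=3$ is reminiscent of Gleason's theorem \cite{Gleason}, which our proof does not use.
\end{Rem}

\subsection{Weak transport over a group}

Formula \eqref{discrete} suggests attaching a weak transport cost to any compact group:
\[
\tbar^G_\theta(y|x)=\min_{z\in\conv(Gy)}\theta(x-z).
\]

\begin{The}\label{weakG}
The identity $\tbar^G_{\alpha+\beta}(y|x)=\tbar^G_\alpha(y|x)+\tbar^G_\beta(y|x)$ holds for all $x,y\in V$ and all costs $\alpha,\beta$ if and only if $G$ is polar and $\Gamma$ is generated by reflections.
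\end{The}

\begin{proof}
By lemma \ref{criterion}, the identity means that all sets $\conv(Gy)$ are universal. Suppose that $G$ is polar with $\Gamma=W$, and let $y\in\fa$. By proposition \ref{sufficient}, $G_0\conv(Wy)$ is convex and universal. It lies between $Gy$ and $\conv(Gy)$, so it equals $\conv(Gy)$.

Conversely, suppose that all these sets are universal. Let $E$ be the orthogonal complement of the fixed vectors of $G$, with basis $(y_j)$. Each $\conv(Gy_j)$ contains $0$, and the sum of these sets is universal and spans $E$. By theorem \ref{thmgeneral}, $G$ is polar on $E$, hence on $V$. Take $y\in\fa$ with trivial stabilizer in $\Gamma$. By (P2), $\pi(\conv(Gy))=\conv(\Gamma y)$, a polytope with $|\Gamma|$ vertices. By lemma \ref{chambers}, its support function is linear on each of the $|W|$ chambers. Hence $|\Gamma|\leq|W|$, and $\Gamma=W$.
\end{proof}

Gichev \cite{Gichev} characterized the same groups by a different property: the convex hulls of their orbits form a semigroup under Minkowski addition.

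\subsection{Weak transport in $d$ dimensions}

We return to $N$ points in $\RR^d$ and to the costs
\begin{equation}\label{radial}
\theta(x)=\sum_{i=1}^N\vartheta(\|x_i\|)
\end{equation}
of the introduction.

\begin{The}\label{particles}
Let $d\geq2$, and let $K\subset(\RR^d)^N$ be compact and convex. The map $\theta\mapsto Q_K^\theta$ is additive on the costs \eqref{radial} if and only if
\[
K=(K_1\times\dots\times K_N)+\Big\{x:\ \sum_{i\in S}\|x_i\|\leq f(S)\ \text{ for all }S\subset\{1,\dots,N\}\Big\},
\]
where the $K_i\subset\RR^d$ are compact and convex, and $f$ is non-decreasing and submodular with $f(\emptyset)=0$.
\end{The}

\begin{proof}
Let $G$ be generated by $O(d)^N$ and the permutations of the factors. If $\theta(x)\leq\theta(y)$ for all costs \eqref{radial}, then $(\|x_i\|)$ is weakly majorized by $(\|y_i\|)$, and so $x\in\conv(Gy)$ \cite{MOA}. The costs \eqref{radial} include $\|\cdot\|^2$. As in lemma \ref{criterion}, additivity on these costs is therefore equivalent to universality for $G$.

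The group $G$ is polar, with section $(\RR e_1)^N\cong\RR^N$. The group $W_0$ consists of the sign changes, $W$ consists of the signed permutations, and the $U_i$ are the $N$ factors. A continuous $W_0$-invariant function that is linear on the chambers of $W$ has the form
\[
u\mapsto\int_0^\infty f(\{i:|u_i|>t\})\,dt,\qquad f(\emptyset)=0.
\]
By the theorems of Edmonds and Lov\'asz \cite{Lovasz}, it is convex exactly when $f$ is non-decreasing and submodular, and it is then the support function of $\{u:\sum_{i\in S}|u_i|\leq f(S)\text{ for all }S\}$. Theorem \ref{thmpolar} gives the result.
\end{proof}

Every set in this list, other than a point, contains a segment along which only one of the $x_i$ moves. The polytope $\Perm(y)$ contains no such segment, because $\sum_ix_i$ is constant on it. By \eqref{discrete}, we conclude that for $d\geq2$ and every empirical measure $\nu$ on $N$ points other than a Dirac mass, the identity \eqref{addline} fails for some empirical measure $\mu$ on $N$ points and some $\alpha,\beta$.

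\end{document}
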